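# Resource-Efficient and Delay-Aware Convex Federated Learning: The Minimax Error as a Transport Cost, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge devices differ in their batteries, their delays and the data they hold. We determine the best training error achievable under every combination of the three, up to polylogarithmic factors in error, energy and time. We assume that the per-sample losses are convex and smooth, and that their gradients are Lipschitz in a known metric on the data. Energy is counted in gradient evaluations, each evaluation is requested by the server and answered after a device-specific delay, and the model dimension is unrestricted. The minimax error is governed by a transport problem that moves the data distribution onto devices with enough speed and battery to stand in for it. Our algorithm, `MultiFedDel`, attains this error by combining stale models of all dyadic ages. The lower bound holds for all randomized algorithms in this model, and at zero delay it also covers arbitrary local training. As a consequence, minimum-energy design for a given deadline and accuracy reduces, up to the same factors, to one linear program.

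## I. Introduction

Federated learning (FL) trains a model on data held by edge devices with limited batteries and slow links. Nickel et al. [1] posed the resulting design problem: decide how much each device computes so as to balance energy, time and loss. Their measure of loss is an upper bound for one algorithm, `StoFedDelAv`. That bound accumulates over aggregations, and minimizing it is a non-convex program.

Behind this formulation is a question that involves no particular algorithm. *Given the batteries, the delays and the data, what loss can be reached by a deadline?*

The question cannot be answered one device at a time. A slow or depleted device may matter little if better devices hold similar data, and it may be the bottleneck if they do not. We answer it by extending the data variability condition of [1] across devices and using the full geometry of the data in place of its sample variance.

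### A. Related Works

Delay-aware and energy-aware designs such as [1]–[3] optimize guarantees for specific methods. Minimax bounds are known for finite sums [4], for parallel and delayed oracles [5], and for workers of unequal speeds [6]. The gap between homogeneous and heterogeneous data in asynchronous training is studied in [7]. Unequal query costs are treated in [8] for Lipschitz finite sums. Zhang and Jaillet [9] combine unequal update rates with function similarity.

A second line of work exploits structure in the data, through clusters [10], interpolation [11] or gradient reuse [12]. The last of these obtains the optimal rate $n^{-1/2-1/d}$ for Lipschitz dependence on $d$-dimensional data. Closest in spirit are Scaman et al. [13], who relate strongly convex minimax risk to a static gradient estimation problem, and Dereich et al. [14], who relate quadrature to quantization. To our knowledge, no earlier characterization covers arbitrary data geometry together with arbitrary per-device budgets and delays.

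Our proofs use several known ideas. The upper bound draws on multilevel Monte Carlo [15], facility location rounding [16], negative momentum [17], nested variance reduction [18], anytime online-to-batch conversion [19] and optimism under delay [20]. The lower bound draws on Mettu–Plaxton radii [21], padded decompositions [22], smoothed Nemirovski functions [23], [24] and the direct sums of [4].

### B. Outline and Summary of Contributions

- We give `MultiFedDel`, which pairs a combiner over all time scales with a hierarchy of samplers over devices (Sec. II).
- For smooth convex losses and server-issued requests, we characterize the minimax error up to polylogarithmic factors for every data metric, budget vector and delay vector (Sec. III).
- We reduce minimum-energy design to a linear program that competes, up to these factors, with all algorithms in the model (Sec. IV). We then evaluate the characterization on examples (Sec. V).

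## II. System Model and Algorithm

### A. Network and Machine Learning Model

Device $i\in\{1,\dots,I\}$ holds a finite dataset $\mathcal D_i$. Let $\mathcal X$ be the disjoint union of the datasets and $N=|\mathcal X|$. The points have weights $p_x\ge0$ summing to one, and the global loss is
$$F(w)=\sum_{x\in\mathcal X}p_xf(x;w).$$
Uniform weights give the loss of [1]. Points of weight zero model auxiliary data, such as a public dataset.

**Assumption 1.** *Each $f(x;\cdot)$ is convex and $\beta$-smooth, and $F$ has a minimizer $w^\star$ with $\|w^\star\|\le B$.*

**Assumption 2.** *For a known finite pseudometric $d$ on $\mathcal X$,*
$$\|\nabla f(x;w)-\nabla f(y;w)\|\le d(x,y)\qquad\text{for all }x,y\in\mathcal X,\ \|w\|\le B.$$

Definition 1 of [1] is this inequality within a device, with $d$ proportional to the distance between features. Here $d$ also records what is known across devices. Let $d_{\max}$ be the diameter of $\mathcal X$. Let $D$ be its doubling dimension, the least positive integer such that every subset is covered by $2^D$ sets of at most half its diameter. Always $D\le\log_2(2N)$.

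**Protocol.** At any time, the server may send requests $(x,w)$ with $x\in\mathcal D_i$. It receives $f(x;w)$ and $\nabla f(x;w)$ after the round-trip delay $\Delta_i\ge0$. Requests may overlap in time. Device $i$ accepts at most $n_i$ requests, and the server must output a model $\widehat w$ by the deadline $T$. The server knows $p,d,\beta,B$, the budgets and the delays. It may randomize and compute freely.

Let $\varepsilon^\star(\mathbf n,T)$ be the minimax value of $\mathbb EF(\widehat w)-F(w^\star)$ under Assumptions 1 and 2, maximized over the model dimension.

In this protocol, devices take no adaptive local steps between messages. When all $\Delta_i=0$ this is no restriction, because the server can simulate any local or device-to-device computation.

**Notation.** Write $P(S)=\sum_{x\in S}p_x$. For a vector-valued function $g$ on $\mathcal X$, put $Pg=\sum_xp_xg(x)$ and $\|g\|_P^2=\sum_xp_x\|g(x)\|^2$, and let $\operatorname{Lip}(g)$ be its Lipschitz constant. The function $x\mapsto\nabla f(x;w)$ is written $\nabla f(w)$. Closed balls in $\mathcal X$ are written $\mathcal B(x,r)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

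### B. `MultiFedDel` Algorithm

A *sampler* is a random signed measure $Q$ on $\mathcal X$, used to estimate $Pg$ by $Qg=\sum_xQ(x)g(x)$. The algorithm takes a step size $\eta$, an integer $R=2^L$ and samplers $Q_0,\dots,Q_L$. The sampler $Q_j$ is supported on devices with $\Delta_i\le2^jT/R$. We set $Q_{-1}=0$. Every use of a sampler is a fresh independent draw.

Training proceeds in stages. A stage starts from a model $w_0$, waits for time $T$, and then runs ticks $t=1,\dots,R$ spaced $T/R$ apart. Set $w_s=w_0$ for $s\le0$. The *level-$j$ intervals*, for $0\le j\le L$, are the consecutive blocks of $2^j$ ticks. For such an interval $J$, let $J^+$ be the next one, or the empty set if $J$ is last.

**Model combiner.** If $t$ lies in the level-$j$ interval $J$, the anchor $u_t^j$ is the average of $w_s$ over $s\in J-2^{j+1}$. The model combines a fresh iterate $z_t$ with all the anchors:
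$$w_t=\frac{z_t+\sum_{j=0}^L\omega_ju_t^j}{1+\sum_{j=0}^L\omega_j},\qquad \omega_j=\frac{R}{2^{j+2}(L+1)}.\tag{1}$$

**Forecasts.** For a level-$j$ interval $J$ and any $t\in J$, let
$$g_J=\nabla f(u_t^j)-\nabla f(u_t^{j+1})\quad(j<L),\qquad g_J=\nabla f(u^L_t)=\nabla f(w_0)\quad(j=L).$$
The server requests the forecast $H_J=Q_jg_J$ as soon as these anchors are known. They are either known $2^j$ ticks before $J$ begins, or equal to $w_0$ and known before the initial wait. Hence $H_J$ arrives before $J$ begins.

**Corrections.** At the end of $J$, the server draws $\sigma_J$ uniformly from $J$. It requests an independent copy $H'_J$ of the forecast, together with
$$Y_J=(Q_j-Q_{j-1})\big(\nabla f(w_{\sigma_J})-\nabla f(u^j_{\sigma_J})\big).$$
These arrive within $2^j$ ticks. Define
$$\xi_{J,s}=H'_J-H_J+2^j\mathbf 1\{s=\sigma_J\}Y_J\quad(s\in J),\qquad \widehat g_s=\sum_{J\ni s}(H_J+\xi_{J,s}).\tag{2}$$
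For $s\le t$, let $\widehat g_s^{(t)}$ be the same sum with $\xi_{J,s}$ omitted whenever $t\in J\cup J^+$. The server knows $\widehat g_s^{(t)}$ at tick $t$.

**Server update.** Let $\kappa(s,t)$ be the number of intervals, over all levels, that contain both $s$ and $t$. With $\Pi$ the projection onto $\{\|w\|\le B\}$, set
$$\widetilde z_t=-\eta\sum_{s\le t}\kappa(s,t)\widehat g_s^{(t)}-\eta\sum_{s<t}\kappa(s,t)\zeta_s,\qquad z_t=\Pi(\widetilde z_t),\qquad \zeta_t=\frac{\widetilde z_t-z_t}{\eta(L+1)}.\tag{3}$$

> **Algorithm 1: `MultiFedDel`**
>
> Initialize $w_0=0$. In each stage:
> 1. Request the forecasts that depend only on $w_0$, and wait for time $T$.
> 2. For $t=1,\dots,R$, compute $z_t$ by (3) and $w_t$ by (1), and send the requests that are due.
> 3. Replace $w_0$ by $R^{-1}\sum_{t=1}^Rw_t$.
>
> Output $w_0$.

All requested models have norm at most $B$.

## III. Convergence Analysis of `MultiFedDel`

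We first define a static problem and then show that it determines the minimax error. All proofs are in Appendix A.

Let $\mathcal X_K$ be the data on devices that can complete $K$ round trips, meaning $K\Delta_i\le T$. The static problem asks how well these devices can imitate a minibatch of $m$ points drawn from $P$, using a $1/K$ share of their budgets.

**Definition 1.** *For positive integers $m,K$, an $(m,K)$-plan consists of numbers $a(x,y),b(x,y),o(y)\in[0,1]$, for $x\in\mathcal X$ and $y\in\mathcal X_K$, with*
$$a(x,y)\le o(y),\qquad \sum_y(a+b)(x,y)\le1 .$$
*Its distortion, dropped mass and loads are*
$$\begin{aligned}
\mathsf{dist}&=\sum_{x,y}p_x\,(a+b)(x,y)\,d(x,y)^2,\qquad \mathsf{drop}=1-\sum_{x,y}p_x\,(a+b)(x,y),\\
\mathsf{load}_i&=\sum_{y\in\mathcal D_i\cap\mathcal X_K}\Big[o(y)+m\sum_xp_xb(x,y)\Big].
\end{aligned}$$

Thus $y$ can stand in for $x$ in two ways. It can be evaluated once, with probability $o(y)$, and shared by all the points that $a$ assigns to it. It can also be evaluated on demand, whenever a point that $b$ assigns to it is drawn.

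**Definition 2.** *With the conventions $\min\emptyset=1/0=\infty$, the transport cost is*
$$W(m,K)^2=\min\{\mathsf{dist}:\ \mathsf{drop}\le1/m,\ \ \mathsf{load}_i\le n_i/K\ \ \forall i\},$$
*and*
$$\Phi(\mathbf n,T)=\sup_{m,K\ge1}\ \min\left\{\frac{B\,W(m,K)}{\sqrt{mK}},\ \frac{\beta B^2}{m(K-1)^2},\ \beta B^2\right\}.\tag{4}$$

Plans of low distortion give samplers of low noise.

**Lemma 1.** *Let $m_0$ be a power of two and $l=\log_2(2m_0)$. Suppose $W(m,K)^2\le mv$ for $m=1,2,4,\dots,m_0$. Then there is a sampler $Q$ on $\mathcal X_K$ such that, for every Lipschitz $g$,*
$$\mathbb E\|Qg-Pg\|^2\le C\big(\|g\|_P^2/m_0+l^2v\operatorname{Lip}(g)^2\big).$$
*The number of its support points on device $i$ is at most a sum of independent $\{0,1,2\}$-valued variables whose total mean is at most $10\,l\,n_i/K$.*

For $0<\varepsilon\le\beta B^2$, put
$$\ell=\log_2\frac{4I(\beta B^2+Bd_{\max})}{\varepsilon},\qquad C_0=5120 .$$

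**Theorem 1.** *Under Assumptions 1 and 2 and the protocol of Sec. II-A, the following hold for all weights, metrics, delays, deadlines and integer budgets $n_i\ge0$.*

*(a) The minimax error satisfies*
$$\varepsilon^\star(\mathbf n,T)\ \ge\ \frac cD\,\Phi(C_0\mathbf n,T).$$

*(b) If $\Phi(\mathbf n,T)<\varepsilon\le\beta B^2$, then*
$$\varepsilon^\star\big(C\ell^3\mathbf n,\ C\ell T\big)\ \le\ C\ell^5\varepsilon,$$
*and `MultiFedDel` attains this bound in every dimension.*

If $\Phi=\beta B^2$, the output $0$ already has error at most $\Phi/2$. We have not optimized the constants or the powers of $\ell$.

Each pair $(m,K)$ in (4) describes an obstruction. Suppose that some regions of the data, each of mass at least about $1/m$, cannot be probed $K$ times in succession, because nearby devices are too slow or too depleted. A loss can then hide a problem of depth $K$ in each region. Assumption 2 limits the resulting error through the first entry of (4), and smoothness limits it through the second. Part (b) shows that, up to logarithms, there are no other obstructions.

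Two design principles follow. First, the algorithm can draw its entire schedule of datapoints before training, so adaptive device selection gains at most the factors in Theorem 1. Second, the combiner (1) needs no tuning to the delays or the data. It weights each stale model in inverse proportion to its age, and all the heterogeneity is handled by the samplers.

## IV. Network Optimization Problem

### A. Problem Formulation

Let $e_i$ be the energy of one evaluation on device $i$. In the notation of [1], this is $\gamma_id_i\varrho_i^2/2$. Let the battery allow $n_i^{\max}$ evaluations. With $c$ the constant of Theorem 1(a), our benchmark is the least energy with which *any* algorithm guarantees error below $c\varepsilon/D$:
$$\boldsymbol{\mathcal P}:\qquad E^\star=\min\Big\{\sum_ie_in_i:\ n_i\in\{0,\dots,n_i^{\max}\},\ \ \varepsilon^\star(\mathbf n,T)<c\varepsilon/D\Big\}.$$

### B. Linear Programming-based Optimization

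Let $\bar m$ be the least power of two that is at least $(2\beta B^2+Bd_{\max})^2/\varepsilon^2$. Let $\mathcal S$ consist of the pairs $(m,K)$ of powers of two such that either $mK^2\le\beta B^2/\varepsilon$, or $K=1$ and $m\le\bar m$. With one plan for each pair in $\mathcal S$, consider
$$\begin{aligned}
\widehat{\boldsymbol{\mathcal P}}:\quad&\min\ \sum_ie_in_i\quad\text{subject to}\\
&\textbf{(C1)}\ \ \mathsf{dist}^{(m,K)}\le mK\varepsilon^2/B^2&&\forall(m,K)\in\mathcal S,\\
&\textbf{(C2)}\ \ \mathsf{drop}^{(m,K)}\le1/m&&\forall(m,K)\in\mathcal S,\\
&\textbf{(C3)}\ \ \mathsf{load}_i^{(m,K)}\le n_i/K&&\forall(m,K)\in\mathcal S,\ \forall i,\\
&\textbf{(C4)}\ \ 0\le n_i\le C_0n_i^{\max}&&\forall i.
\end{aligned}$$
This is a linear program in $\mathbf n$ and $O(N^2\ell^2)$ plan variables.

**Corollary 1.** *In the setting of Theorem 1, if $\boldsymbol{\mathcal P}$ is feasible, then so is $\widehat{\boldsymbol{\mathcal P}}$. Given its solution, `MultiFedDel` reaches expected error at most $C\ell^5\varepsilon$ by time $C\ell T$. Its expected energy is at most $C\ell^3E^\star$, and it never makes more than $C\ell^3n_i^{\max}$ requests to device $i$.*

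## V. Worked Examples

**Stragglers.** Suppose the batteries are ample, so that $n_i\ge|\mathcal D_i|\,T/\Delta_i$. Then we may set $o\equiv1$. The cost $W(m,K)^2$ becomes the $P$-weighted sum of $d(x,\mathcal X_K)^2$ after the farthest $1/m$ of the mass is discarded. A straggler therefore matters only through the distance from its data to the data of faster devices.

**A fast device and a well-powered device.** Two devices hold copies of the same $N_0$ equally weighted points. Copies are at distance $0$, and distinct points are at distance $\sigma$. Device 1 has no delay and budget $n\le N_0/8$. Device 2 can complete $K_2$ round trips, where $1\le K_2\le n$, and has budget $N_0K_2$. Then:

- $W=0$ if $K\le K_2$ or $mK\le n$.
- $W\le\sigma$ if $K\le n$, by sharing a single point.
- $W\ge\sigma/2$ if $K>K_2$, $m\ge2$ and $mK\ge8n$. Indeed, the mass served at distance zero is at most $n/(KN_0)+n/(mK)\le1/4$, and at most $1/2$ is dropped.
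- $W=\infty$ if $K>2n$ and $m\ge2$.

Substituting in (4) gives
$$\Phi\asymp\min\Big\{\frac{\sigma B}{\sqrt n},\ \frac{\beta B^2}{nK_2}\Big\}+\frac{\beta B^2}{n^2}.$$
The budget of one device multiplies the round trips of the other. For $\sigma=\beta=B=1$ and $K_2\approx n^{1/4}$, either device alone gives $\Phi\asymp n^{-1/2}$, while the pair gives $n^{-5/4}$. The case $K_2=1$ agrees with the rate $1/n$ obtained in [25] from logarithmically many full gradients.

## VI. Conclusion and Future Work

For smooth convex FL with a known data metric and server-issued requests, a family of transport costs determines the minimax error up to polylogarithmic factors. This holds for every profile of batteries and delays, and it turns resource allocation into a linear program. We have not determined how much adaptive local steps help when delays are positive. Other open questions are to charge separately for transmissions, to learn the metric privately, and to remove the logarithmic factors.

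## Appendix A

### A. Proof of Lemma 1

*Rounding.* Fix a power of two $m\le m_0$ and an optimal $(m,K)$-plan. Put
$$\rho_m(x)^2=\sum_y(a+b)(x,y)\,d(x,y)^2,\qquad\text{so that}\qquad\sum_xp_x\rho_m(x)^2\le mv.$$
Let $O_m$ be the set of $x$ with $\sum_y(a+b)(x,y)<3/4$. By Markov's inequality, $P(O_m)\le4/m$. By Markov's inequality again, each $x\notin O_m$ assigns a fraction at least $1/2$ to the ball $\mathcal B_x=\mathcal B(x,2\rho_m(x))$. We define a proxy $y_m(x)$ for each such $x$.

- If $\sum_{y\in\mathcal B_x}b(x,y)\ge1/4$, draw $y_m(x)$ from $\mathcal B_x$ with probabilities proportional to $b(x,\cdot)$, afresh at every use.
- Otherwise $\sum_{y\in\mathcal B_x}o(y)\ge1/4$. Scan the balls of these points by increasing radius, keeping each ball that is disjoint from those already kept. In each kept ball, independently draw one *representative* with probabilities proportional to $o$. Let $y_m(x)$ be the representative of a kept ball that meets $\mathcal B_x$ and has no larger radius.

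In both cases $d(x,y_m(x))\le6\rho_m(x)$.

*The sampler.* Let $U_m$ be the union of the sets $O_{m'}$ over powers of two $m'\in[m,m_0]$. Then $P(U_m)\le8/m$. For each $m$, draw $m$ fresh independent points $x_k\sim P$ and set
$$Z_m=\frac1m\sum_{k=1}^m\mathbf 1\{x_k\notin U_m\}\big[g(y_m(x_k))-g(y_{2m}(x_k))\big],$$
omitting the subtracted term when $m=m_0$. Define $Qg=\sum_mZ_m$.

*Error.* Condition on the representatives. The $Z_m$ are then independent averages of independent terms. For $m<m_0$,
$$\operatorname{Var}Z_m\le\frac{36\operatorname{Lip}(g)^2}m\sum_xp_x\big(\rho_m(x)+\rho_{2m}(x)\big)^2\le216\,v\operatorname{Lip}(g)^2 .$$
Similarly, $\operatorname{Var}Z_{m_0}\le2\|g\|_P^2/m_0+72\,v\operatorname{Lip}(g)^2$.

For $x\notin U_{m_0}$, let $m(x)$ be the least $m$ with $x\notin U_m$. The conditional mean of $Qg$ telescopes to $\sum_{x\notin U_{m_0}}p_x\,\mathbb E\,g(y_{m(x)}(x))$. Since $P\{m(x)=m\}\le16/m$, Cauchy–Schwarz bounds its distance from $Pg$ by
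$$\sqrt{8/m_0}\,\|g\|_P+6\operatorname{Lip}(g)\sum_m\sqrt{16/m}\,\sqrt{mv}=\sqrt{8/m_0}\,\|g\|_P+24\,l\sqrt v\operatorname{Lip}(g).$$
Adding the squared bias to the variance gives the error bound.

*Load.* Under the plan for $m$, a point $y$ is a representative with probability at most $4o(y)$. The proxy $y_m$ is applied to at most $3m/2$ sampled points, so $y$ is drawn afresh at most $6m\sum_xp_xb(x,y)$ times in expectation. Summing over $y\in\mathcal D_i$ and over $m$ gives at most $10\,l\,n_i/K$. Each kept ball contributes one point, each $x_k$ contributes at most two fresh proxies, and these contributions are independent. $\square$

### B. Proof of Lemma 2

**Lemma 2.** *Let $E_J=\sum_{s\in J}\|\xi_{J,s}\|$. In every realization of a stage,*
$$\sum_{t=1}^R\langle\widehat g_t,z_t-w^\star\rangle\le\frac{B^2}\eta+4\eta(L+1)^4\sum_JE_J^2 .$$

*Proof.* Put $\gamma_t=\widehat g_t+\zeta_t$. The projection gives $\langle\zeta_t,z_t-w^\star\rangle\ge0$, so it suffices to bound $\sum_t\langle\gamma_t,z_t-w^\star\rangle$. Write $\gamma(S)=\sum_{t\in S}\gamma_t$ and $\Gamma^2=\sum_J\|\gamma(J)\|^2$, where $J$ ranges over the intervals of all levels. By (3),
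$$\sum_t\langle\gamma_t,z_t\rangle=-\eta\sum_J\ \sum_{s,t\in J,\ s\le t}\langle\gamma_s,\gamma_t\rangle+\eta\sum_J\sum_{s\in J}\Big\langle\xi_{J,s},\sum_{t\in J\cup J^+,\ t\ge s}\kappa(s,t)\gamma_t\Big\rangle .$$
The first term is at most $-\eta\Gamma^2/2$.

In the second term, the innermost sum equals
$$\sum_{J'\ni s}\gamma\big(J'\cap(J\cup J^+)\cap[s,R]\big).$$
Each of these $L+1$ sets consists of consecutive ticks. It is therefore a disjoint union of at most $2(L+1)$ dyadic subintervals of $J$ or $J^+$. Let $\Gamma_J^2$ be the sum of $\|\gamma(\cdot)\|^2$ over all dyadic subintervals of $J$ or $J^+$. The innermost sum then has norm at most $(L+1)\sqrt{2(L+1)}\,\Gamma_J$. Moreover, $\sum_J\Gamma_J^2\le2(L+1)\Gamma^2$. By Cauchy–Schwarz, the second term is at most $2\eta(L+1)^2\Gamma E$, where $E^2=\sum_JE_J^2$.

Finally, $-\langle\gamma([1,R]),w^\star\rangle\le B\Gamma$. The total is at most
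$$-\frac\eta2\Gamma^2+\big(B+2\eta(L+1)^2E\big)\Gamma\le\frac{\big(B+2\eta(L+1)^2E\big)^2}{2\eta},$$
which implies the claim. $\square$

### C. Proof of Lemma 3

**Lemma 3.** *Suppose that $W(m,K)>\nu>0$ for the budgets $C_0\mathbf n$. Then there are finitely many functions $\psi_G\ge0$ on $\mathcal X$, with $A_G=P\psi_G>0$ and $A^2=\sum_GA_G^2$, such that:*

1. *$\sum_G|\psi_G(x)-\psi_G(y)|\le d(x,y)$ for all $x,y$.*
2. *$\max\psi_G\le1000\,mA_G$.*
3. *$A\ge c\nu/(D\sqrt m)$.*
4. *For any list of datapoints with at most $n_i$ entries on device $i$, the numbers $N_G$ of entries in $\mathcal X_K\cap\operatorname{supp}\psi_G$ satisfy $\sum_GA_G^2N_G\le KA^2/4$.*

*Proof. Step 1: prices.* The plans form a compact convex set. None of them satisfies all of $\mathsf{dist}\le\nu^2$, $\mathsf{drop}\le1/m$ and $\mathsf{load}_i\le C_0n_i/K$. By separation, some nonnegative combination of these constraints is strictly violated by every plan. By compactness, we may perturb its coefficients to be positive. After normalizing, there are $\vartheta,\lambda_i>0$ such that every plan satisfies
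$$\mathsf{dist}+\vartheta^2\,\mathsf{drop}+\sum_i\lambda_i\,\mathsf{load}_i>\nu^2+\frac{\vartheta^2}m+\Lambda,\qquad\Lambda=\frac{C_0}K\sum_i\lambda_in_i.\tag{5}$$

Write $\lambda(y)=\lambda_i$ for $y\in\mathcal D_i$. Call $y\in\mathcal X_K\cap\mathcal B(x,r)$ a *witness* for $(x,r)$ if
$$\lambda(y)\le r^2\max\{1/m,\ P(\mathcal B(x,r))\}.$$
Let $r(x)$ be the smaller of $\vartheta$ and the least radius that has a witness. Then $r(x)>0$. A witness for $(x,r)$ is also a witness for $(x',r+d(x,x'))$, so $r(\cdot)$ is 1-Lipschitz. Put $V=\sum_xp_xr(x)^2$.

*Step 2: $V$ is large.* Scan the points by increasing $r$. Make $z$ a center if $d(z,z')>2r(z)$ for all earlier centers $z'$. The balls $\mathcal B(z,r(z))$ around the centers are disjoint. Every $x$ has a center $z(x)$ with $r(z(x))\le r(x)$ and $d(x,z(x))\le2r(x)$.

Assign $x$ to the center whose ball contains it, if there is one, and to $z(x)$ otherwise. If $x$ is assigned to $z$, then
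$$r(z)\le2r(x),\qquad d(x,z)\le2r(x).$$
The only case to check is $x\in\mathcal B(z,r(z))$ with $r(x)<r(z)$. There $z(x)$ is an earlier center, so $2r(z)<d(z,z(x))\le r(z)+2r(x)$, which gives both inequalities.

We build a plan from this assignment. Let $S$ be the set of points assigned to $z$. If $r(z)=\vartheta$, drop $S$. Otherwise send $S$ to a witness $y$ for $(z,r(z))$. Use the variables $a$, with $o(y)=1$, if $P(S)\ge1/m$, and use the variables $b$ if not.

Since $\mathcal B(z,r(z))\subseteq S$, in each case $S$ adds at most $r(z)^2P(S)$ to the last two terms on the left of (5). Each point $x$ travels at most $4r(x)$. The left side of (5) is thus at most $16V+4V$, and
$$20V>\nu^2+\vartheta^2/m+\Lambda.\tag{6}$$

*Step 3: separated cores.* Give $x$ the score $p_xr(x)^2$. Let $X_q=\{x:2^q\le r(x)<2^{q+1}\}$ for $q\in\mathbb Z$. Keep only the even or only the odd $q$, so that a score of at least $V/2$ remains.

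In each kept $X_q$, repeat the following while positive score remains, with all balls restricted to the remaining points of $X_q$. Put $\varrho=2^{q-2}$, and choose a remaining point $z$ that maximizes the score of $\mathcal B(z,\varrho)$. The ball $\mathcal B(z,2\varrho)$ is covered by $4^D$ sets of diameter at most $\varrho$, so its score is at most $4^D$ times as large. Hence, in one of the $2D$ equal steps from radius $\varrho$ to $2\varrho$, the score at most doubles. Call the inner ball of that step a *core*, and delete the outer ball.

The cores have total score at least $V/4$. Put $\tau_q=2^q/(16D)$. Cores of the same scale $q$ are more than $2\tau_q$ apart. Since $r(\cdot)$ is 1-Lipschitz, cores of scales $q$ and $q'\ge q+2$ are at least $2^{q'-1}>\tau_q+\tau_{q'}$ apart.

The $\tau_q$-neighborhood of a core $S$ with center $z$ lies in the unrestricted ball $\mathcal B(z,\frac342^q)$. This radius is less than $r(z)$, so it has no witness. Every $y\in\mathcal X_K$ in the neighborhood therefore satisfies
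$$\lambda(y)\ge\tfrac12\,4^q\max\{1/m,\ P(S)\}.\tag{7}$$

*Step 4: groups.* Let $\pi_0=1/(1000m)$. Each core of mass at least $\pi_0$ forms a group by itself. Within each scale, merge the lighter cores into groups of mass in $[\pi_0,2\pi_0)$, discarding a remainder of mass less than $\pi_0$.

Only scales with $2^q\le\vartheta$ occur. The discarded score is therefore at most $\frac{16}3\vartheta^2\pi_0$, which is less than $V/8$ by (6). Writing $q(G)$ for the scale of a group, we obtain
$$\sum_G4^{q(G)}P(G)\ge V/32 .$$

For a group $G$ of scale $q$, consider the function $(\tau_q-d(\cdot,G))_+$. By the separation in Step 3, these functions have disjoint supports. If $x$ and $y$ lie in different supports, the same separation shows that the two nonzero values sum to at most $d(x,y)$. Each function is also 1-Lipschitz, so property 1 holds. Each has maximum $\tau_q$ and mean at least $\tau_qP(G)\ge\tau_q\pi_0$, which gives property 2.

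Scale each function down to a function $\psi_G$ of mean $A_G=\tau_q\sqrt{\pi_0P(G)}$. This preserves properties 1 and 2. With $\chi=\pi_0/(256D^2)$, we have $A_G^2=\chi4^{q(G)}P(G)$, so (6) gives
$$A^2\ge\chi(\nu^2+\Lambda)/640 .$$
This proves property 3. By (7), $A_G^2\le2\chi\lambda(y)$ for every $y\in\mathcal X_K\cap\operatorname{supp}\psi_G$. As the supports are disjoint,
$$\sum_GA_G^2N_G\le2\chi\sum_i\lambda_in_i=\frac{K\chi\Lambda}{2560}\le\frac{KA^2}4.\qquad\square$$

### D. Proof of Lemma 4

**Lemma 4.** *For all integers $M\ge1$ and $\bar n\ge0$, there is a random convex 1-Lipschitz function $h$, on a Euclidean space of sufficiently large dimension, with the following properties.*

1. *It is linear if $M=1$, and $64M$-smooth otherwise.*
2. *The minimizer of $\varphi=Mh+\frac12\|\cdot\|^2$ has norm at most $\sqrt M$.*
3. *Let a deterministic procedure make at most $\bar n$ value and gradient queries to $h$, in adaptively chosen batches, and output $\widehat u$. With probability at least $3/4$, either it uses at least $M$ batches or $\varphi(\widehat u)-\min\varphi\ge M/16$.*

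*Proof.* Take $M$ blocks of $k$ coordinates each. Let $v_j$ have independent uniform entries $\pm1/(2\sqrt k)$ in block $j$ and zeros elsewhere. The $v_j$ are independent and orthogonal, with norm $1/2$. Put $\theta=1/(32M)$.

For $M=1$, let $h=\langle v_1,\cdot\rangle$. For $M\ge2$, let
$$h_0(u)=\max\Big\{\max_{j\le M}\big(\langle v_j,u\rangle-j\theta\big),\ \|u\|-\sqrt M\Big\},\qquad h(u)=\min_{u'}\Big\{h_0(u')+\frac{\|u'-u\|^2}{\theta}\Big\}.$$
This Moreau envelope is convex, 1-Lipschitz and $64M$-smooth, and $h_0-\theta/4\le h\le h_0$. Its value and gradient at $u$ depend only on $h_0$ within distance $\theta/2$ of $u$.

In both cases, evaluating at $-\sum_jv_j$ gives $\min\varphi\le-M/8$. For $M\ge2$, the minimizer $u^\star$ thus has $h(u^\star)\le-1/8$, and the norm term in $h_0$ forces $\|u^\star\|\le\sqrt M$. For $M=1$, the minimizer is $-v_1$.

Let $h^{[j]}$ be defined like $h$, using only $v_1,\dots,v_j$. Consider a modified run in which batch $j$ is answered using $h^{[j]}$, and which is stopped if it attempts an $M$th batch or more than $\bar n$ queries. In this run, batch $j$ is independent of $v_j,\dots,v_M$, and the output is independent of $v_M$. For large $k$, Chebyshev's inequality and a union bound show that the following hold together with probability at least $3/4$:

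- Every query $u$ in batch $j$ with $\|u\|\le3\sqrt M$ has $|\langle v_{j'},u\rangle|\le\theta/4$ for all $j'\ge j$.
- If there is an output and $\|\widehat u\|\le3\sqrt M$, then $|\langle v_M,\widehat u\rangle|\le\theta/4$.

Assume this event, and let $u$ be a query in batch $j$. If $\|u\|\le3\sqrt M$, then within distance $\theta/2$ of $u$ the $j$th linear piece dominates all later ones. If $\|u\|>3\sqrt M$, the norm term dominates all linear pieces there. In either case, $h^{[j]}$ and $h$ give the same answer.

Hence, if the true run uses fewer than $M$ batches, it coincides with the modified run. If $\|\widehat u\|\le3\sqrt M$, then $h(\widehat u)\ge-M\theta-\theta/2\ge-1/16$. Otherwise $\varphi(\widehat u)>0$. In both cases $\varphi(\widehat u)\ge-M/16$. $\square$

### E. Proof of Proposition 1

**Proposition 1.** *Let $0<\varepsilon\le\beta B^2$, and let real numbers $n_i\ge0$ admit plans satisfying (C1)–(C3). Then `MultiFedDel` can be run with expected error at most $C\ell^5\varepsilon$ in time $2\lceil\ell\rceil T$. Device $i$ receives at most $C\ell^3n_i$ requests in expectation, and never more than $C\ell^3\lceil n_i\rceil$.*

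*Proof. Samplers.* Let $R=2^L$ be the largest power of two with $R^2\le\beta B^2/\varepsilon$, and put $K_j=R/2^j$. Obtain $Q_j$ from Lemma 1 with $K=K_j$ and $v=K_j\varepsilon^2/B^2$, taking $m_0=4^j$ for $j<L$ and $m_0=\bar m$ for $j=L$. All the required pairs lie in $\mathcal S$. The devices in $\mathcal X_{K_j}$ have $\Delta_i\le2^jT/R$, as the algorithm requires.

We have $L+1\le\ell$, $\log_2(2\bar m)\le2\ell$ and $\bar m\ge4^L$. Therefore
$$\mathbb E\|Q_jg-Pg\|^2\le C\Big(4^{-j}\|g\|_P^2+\frac{\ell^2K_j\varepsilon^2}{B^2}\operatorname{Lip}(g)^2\Big).\tag{8}$$
This also holds for $j=-1$, because $\|Pg\|\le\|g\|_P$. For $\|w\|\le B$, we have $\|\nabla f(x;w)\|\le\|\nabla F(w)\|+d_{\max}\le2\beta B+d_{\max}$. The choice of $\bar m$ then gives
$$\mathbb E\|Q_L\nabla f(w)-\nabla F(w)\|^2\le C\ell^2\varepsilon^2/B^2.\tag{9}$$

*The combiner.* Fix a stage and condition on $w_0$. Write $\delta(w)=F(w)-F(w^\star)$ and
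$$D_F(u,w)=F(u)-F(w)-\langle\nabla F(w),u-w\rangle,\qquad\Psi=\sum_j\omega_j\sum_tD_F(u_t^j,w_t).$$
Since every $f(x;\cdot)$ is convex and $\beta$-smooth,
$$\|\nabla f(u)-\nabla f(w)\|_P^2\le2\beta D_F(u,w).\tag{10}$$
By (1), $w_t-z_t=\sum_j\omega_j(u_t^j-w_t)$. Convexity gives
$$\delta(w_t)\le\langle\nabla F(w_t),z_t-w^\star\rangle+\sum_j\omega_j\big[\delta(u_t^j)-\delta(w_t)-D_F(u_t^j,w_t)\big].$$
By Jensen's inequality, $\sum_t\delta(u_t^j)\le2^{j+1}\delta(w_0)+\sum_t\delta(w_t)$. Since $\sum_j2^{j+1}\omega_j=R/2$, summing over $t$ yields
$$\sum_t\delta(w_t)\le\frac R2\,\delta(w_0)+\sum_t\langle\nabla F(w_t),z_t-w^\star\rangle-\Psi.\tag{11}$$

*Bias.* Let $P_j=\mathbb EQ_j$. The forecasts $H_J$ cancel in (2). The draws defining $H'_J$, $Y_J$ and $\sigma_J$ are independent of the trajectory up to the end of $J$. In computing $\mathbb E\langle\widehat g_t,z_t-w^\star\rangle$, we may therefore replace $\widehat g_t$ by
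$$\sum_{j<L}P_j\big(\nabla f(u_t^j)-\nabla f(u_t^{j+1})\big)+P_L\nabla f(u_t^L)+\sum_{j\le L}(P_j-P_{j-1})\big(\nabla f(w_t)-\nabla f(u_t^j)\big).$$
This telescopes to $P_L\nabla f(w_t)$. By (9) and $\|z_t-w^\star\|\le2B$,
$$\mathbb E\sum_t\langle\nabla F(w_t)-\widehat g_t,z_t-w^\star\rangle\le C\ell R\varepsilon.\tag{12}$$

*Noise.* For a level-$j$ interval, $E_J\le2^j(\|H'_J-H_J\|+\|Y_J\|)$. Each of the two norms compares two estimates of the same mean. We apply (8), noting that gradient differences are 2-Lipschitz on $\mathcal X$, and use (9) for the level-$L$ forecast. For $j<L$, we bound $\|g_J\|_P$ by the triangle inequality through $\nabla f(w_t)$ and average over $t\in J$. With (10), this gives
$$\mathbb EE_J^2\le C\beta\,2^{-j}\sum_{t\in J}\mathbb E\big[D_F(u_t^j,w_t)+D_F(u_t^{j+1},w_t)\big]+\frac{C\ell^24^jK_j\varepsilon^2}{B^2},$$
where the term with $u_t^{L+1}$ is absent. There are $K_j$ intervals of level $j$. Using $4^jK_j^2=R^2$ and $2^{-j}=4(L+1)\omega_j/R$, we obtain
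$$\sum_J\mathbb EE_J^2\le\frac{C\beta\ell}R\,\mathbb E\Psi+\frac{C\ell^3R^2\varepsilon^2}{B^2}.\tag{13}$$

*Contraction.* Take $\eta=cR/(\beta\ell^5)$ with $c$ sufficiently small. When (13) is inserted in Lemma 2, the coefficient of $\mathbb E\Psi$ is at most one, so this term is absorbed by $-\Psi$ in (11). Combining with (12) and dividing by $R$,
$$\mathbb E\,\delta\Big(\frac1R\sum_tw_t\Big)\le\frac{\delta(w_0)}2+C\Big(\frac{\ell^5\beta B^2}{R^2}+\frac{\ell^2R^2\varepsilon^2}{\beta B^2}+\ell\varepsilon\Big)\le\frac{\delta(w_0)}2+C\ell^5\varepsilon .$$
Since $\delta(0)\le\beta B^2/2$, the error after $\lceil\ell\rceil$ stages is at most $C\ell^5\varepsilon$. Each stage takes time $2T$.

*Budgets.* A stage uses $Q_j$ at most $4K_j$ times, each time at no more than two models. By Lemma 1, the total number of requests to device $i$ is at most a sum of independent variables in $[0,4]$ with total mean at most $C\ell^3n_i$. If $n_i=0$, there are no requests. Otherwise, after enlarging $C$, the Chernoff bound shows that the total exceeds $C\ell^3\lceil n_i\rceil$ with probability at most $2^{-\ell}$.

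Draw all the samplers in advance, and output $0$ without training if any of these caps would be exceeded. This adds at most $I2^{-\ell}\beta B^2/2\le\varepsilon$ to the expected error. $\square$

### F. Proof of Proposition 2

**Proposition 2.** *If $W(m,K)>\nu>0$ for the budgets $C_0\mathbf n$, then*
$$\varepsilon^\star(\mathbf n,T)\ge c\,\min\Big\{\frac{B\nu}{D\sqrt{mK}},\ \frac{\beta B^2}{m(K-1)^2},\ \beta B^2\Big\}.$$

*Proof. The instance.* Take the functions $\psi_G$ of Lemma 3 and put $M=2K-1$. Let
$$\mu=\min\Big\{\frac A{B\sqrt M},\ \frac{\beta}{1+64000\,mM^2\,\mathbf 1\{K>1\}}\Big\}.$$
By property 3 of Lemma 3, it suffices to prove that the error is at least $\mu B^2/32$. Scale all the $\psi_G$ down by a common factor so that $A=\mu B\sqrt M$. Properties 1, 2 and 4 are preserved.

Draw independent functions $h_G$ from Lemma 4 with $\bar n=\sum_in_i$. Put $s_G=A_G/(M\mu)$, and for $w=(w_G)_G$ define
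$$f(x;w)=\frac\mu2\|w\|^2+\sum_G\psi_G(x)\,s_G\,h_G(w_G/s_G).$$
These losses are convex. Property 1 of Lemma 3 gives Assumption 2. For $K=1$, they are $\mu$-smooth. For $K>1$, property 2 bounds their smoothness by
$$\mu+\max_G\frac{64M\max\psi_G}{s_G}\le\mu(1+64000\,mM^2)\le\beta .$$
Moreover,
$$F(w)=\sum_G\mu s_G^2\,\varphi_G(w_G/s_G),\qquad\|w^\star\|^2\le M\sum_Gs_G^2=B^2 .$$
Thus Assumption 1 holds.

*Counting batches.* Fix an algorithm and a group $G$. Condition on the algorithm's randomness and on $h_{G'}$ for all $G'\ne G$. Only requests at points of $\operatorname{supp}\psi_G$ reveal anything about $h_G$. Let $N_G$ count those that lie in $\mathcal X_K$, and treat each of them as a separate batch.

The remaining requests go to devices with $\Delta_i>T/K$. Split $[0,T]$ into $K$ equal windows. Such a request returns only after its window has ended, and those from the last window miss the deadline. They can therefore be simulated by one batch at the end of each of the first $K-1$ windows.

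If $N_G<K$, the total number of batches is less than $M$. By Lemma 4, block $G$ contributes at least
$$\mu s_G^2\,\frac M{16}=\frac{A_G^2}{16M\mu}$$
to the error with probability at least $3/4-\Pr(N_G\ge K)\ge3/4-\mathbb EN_G/K$. Summing over $G$ and using property 4 of Lemma 3,
$$\mathbb E\big[F(\widehat w)-F(w^\star)\big]\ge\frac1{16M\mu}\Big(\frac34A^2-\frac14A^2\Big)=\frac{\mu B^2}{32}.$$
Some realization of the functions $h_G$ gives at least this average error. $\square$

### G. Proof of Theorem 1 and Corollary 1

For Theorem 1(a), let $\nu\uparrow W(m,K)$ in Proposition 2 and take the supremum over $(m,K)$.

For Theorem 1(b), suppose that $\Phi(\mathbf n,T)<\varepsilon\le\beta B^2$. For $(m,K)\in\mathcal S$, the second and third entries of the minimum in (4) are at least $\varepsilon$. The first entry must therefore be less than $\varepsilon$, that is, $W(m,K)^2<mK\varepsilon^2/B^2$. Hence $\mathbf n$ admits plans satisfying (C1)–(C3), and Proposition 1 applies.

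For Corollary 1, let $\mathbf n$ solve $\boldsymbol{\mathcal P}$. Theorem 1(a) gives $\Phi(C_0\mathbf n,T)<\varepsilon$. By the preceding paragraph, $C_0\mathbf n$ is feasible for $\widehat{\boldsymbol{\mathcal P}}$, whose value is therefore at most $C_0E^\star$. Applying Proposition 1 to an optimal solution of $\widehat{\boldsymbol{\mathcal P}}$ gives the stated bounds. $\square$
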